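# Minimax Rates for Exponential GARCH-Itô Models with Heavy-Tailed Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the parameters of an exponential realized GARCH-Itô (ERGI) model can be estimated when the multiplicative innovation may have infinite variance. We consider stable, identified recursions driven by i.i.d. nonnegative log-innovations of unknown law, whose exponential has a bounded moment of order $\kappa\in(1,2)$. With $n$ days of data and no further structure, the minimax rate is $n^{-(1-1/\kappa)}$. If the log-innovation is a generalized gamma convolution, as it is when volatility fluctuates through squared Bessel factors, the exponent improves to $\frac2\pi\arcsin\sqrt{1-1/\kappa}$, and our bounds match up to a factor $\log n$. If every gamma component has shape at least a fixed $d\in(0,1]$, as in the original ERGI model, the rate is $n^{-1/2}$. Its constant is $e^{\Theta(1/d)}$ for $2/\log n\le d\le1$. The upper bounds need only log realized volatilities with root mean squared error $O(n^{-1/2})$. We also show that the simulation design of Kim (2021) has infinite innovation variance. In that design, the quasi-likelihood estimator converges more slowly than $n^{-3/8}$ even with exact integrated volatilities.

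## 1 Introduction

Volatility is often modeled on the logarithmic scale, but risk management needs forecasts on the original scale. Logarithmic recursions underlie the exponential GARCH model (Nelson, 1991) and its versions with realized measures (Hansen et al., 2012; Hansen and Huang, 2016). GARCH-Itô models place a daily recursion inside a continuous-time price process (Kim and Wang, 2016; Song et al., 2021). Kim (2021) combined the two ideas in the ERGI model. There, the integrated volatility of day $i$ is $e^{H_i}M_i$, where $H_i$ follows a realized GARCH recursion in logarithms and $M_i$ has mean one. With $n$ days and $m$ prices per day, he obtained the rate $n^{-1/2}+m^{-1/4}$ for a quasi-maximum likelihood estimator (QMLE). One of his assumptions is $\mathbb EM_i^4<\infty$.

That assumption is restrictive. In the ERGI model, $\log M_i$ is a quadratic functional of Brownian motion, so $M_i$ has a power tail. At the parameters simulated by Kim (2021), its tail index lies between 1.5 and 1.6 (Section 5). Moreover, the intercept of $H_i$ contains an exponential moment of the log-innovation, so taking logarithms does not remove the difficulty.

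The existing theory for infinite-variance innovations leads to the exponent $1-1/\kappa$ when $\kappa<2$ moments are available. It appears in the stable limits of the GARCH QMLE (Hall and Yao, 2003; Mikosch and Straumann, 2006). It also appears in the Huber estimator of Kim and Shin (2022) for a linear GARCH-Itô model. It is optimal for estimating a mean under a moment constraint (Devroye et al., 2016; see also van Parys and Zwart, 2026). For log-GARCH models, Sucarrat et al. (2016) estimate the slopes from an ARMA representation. They estimate the intercept by averaging exponentiated residuals, as in Duan (1983), which again needs a finite variance for the root-$n$ rate. These results make no use of the way in which a diffusion generates the innovation.

In this paper, we show that this structure changes the optimal rate. We keep the daily ERGI recursion and let the intraday fluctuation be unknown. For $1<\kappa<2$, put

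$$
r=1-\frac1\kappa,\qquad a=\frac2\pi\arcsin\sqrt r,\qquad\text{so that } r<a<\frac12 .
$$

Under the moment, stability and identification conditions of Sections 2–4, the minimax errors are as follows, up to constants.

| Log-innovation | Lower bound | Upper bound |
|---|---|---|
| arbitrary nonnegative | $n^{-r}$ | $n^{-r}$ |
| generalized gamma convolution | $n^{-a}/\log n$ | $n^{-a}$ |
| gamma shapes at least $d$, with $2/\log n\le d\le1$ | $e^{c/d}n^{-1/2}$ | $e^{C/d}n^{-1/2}$ |

For example, at $\kappa=4/3$ the three exponents are $1/4$, $1/3$ and $1/2$. The first row is the classical heavy-tail rate, and the other two are our main results. The second row covers any number of squared Bessel factors with unknown loadings and dimensions. The third covers factors of dimension at least $2d$, and the original model has $d=1/2$. Thus, for that model, the fourth moment can be replaced by any moment above the first without losing the root-$n$ rate, provided that the estimator is changed.

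The rates come from analytic continuation. The empirical moment generating function of the log-innovation is guaranteed to have finite variance only for $\operatorname{Re}s\le\kappa/2$, while its value is needed at $s=1$. For an arbitrary law, the function may not continue beyond $\operatorname{Re}s=\kappa$. For a generalized gamma convolution, it continues to a slit plane, and $2a$ is a harmonic measure. When the shapes are bounded below, the singularities are sparse enough to be removed by a Blaschke product.

Harmonic-measure exponents are classical in deterministic extrapolation (Trefethen, 2020). The closest analytic work that we know is Brown and Grabovsky (2024), who obtain an arcsine exponent for extrapolating completely monotone functions from an interval. Polyanskiy and Wu (2019) use complex interpolation to find minimax rates for other functionals. Generalized gamma convolutions are due to Thorin (see Bondesson, 1992), and Laverny et al. (2021) study the estimation of their densities. We know of no earlier minimax result for their exponential moments.

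Section 2 introduces the models. Section 3 gives the estimator and its rates, and Section 4 gives the lower bounds. Section 5 examines the original simulation design. Section 6 concludes, and Section 7 contains the proofs.

## 2 Exponential realized GARCH-Itô models with unknown fluctuations

Let the log-price satisfy $dX_t=\mu_t\,dt+\sigma_t\,dB_t+J_t\,d\Lambda_t$, with the usual drift, diffusion and jump parts. Write $IV_i=\int_{i-1}^i\sigma_t^2\,dt$.

**Definition 1.** The log-price has the *daily ERGI structure* with innovation law $P$ if

$$
\log IV_i=\ell_i+S_i,\qquad \ell_{i+1}=\omega^\circ+\gamma\ell_i+\beta^g\log IV_i,\qquad i\ge1 .
$$

Here $\ell_1$ is deterministic, and $S_i\ge0$ has law $P$ and is independent of $\mathcal F_{i-1}$.

Let $S\sim P$ and $K_P(s)=\log\mathbb Ee^{sS}$. If $K_P(1)<\infty$, set $H_i=\ell_i+K_P(1)$ and $M_i=e^{S_i-K_P(1)}$. Then $IV_i=e^{H_i}M_i$ and $\mathbb E[IV_i\mid\mathcal F_{i-1}]=e^{H_i}$, and

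$$
H_{i+1}=\omega^g+\gamma H_i+\beta^g\log IV_i,\qquad \omega^g=\omega^\circ+(1-\gamma)K_P(1). \tag{2.1}
$$

The targets are $\theta^g=(\omega^g,\gamma,\beta^g)$ and the log-forecast $H_{n+1}$.

Theorem 1 of Kim (2021) is a decomposition of this form. By Itô's formula, its martingale difference is $D_i=S_i-\mathbb ES$, where, for a Brownian motion $W$ and model parameters $\beta$ and $\nu>0$,

$$
S\overset d=\nu\int_0^1(1-u)e^{\beta(1-u)}W_u^2\,du. \tag{2.2}
$$

We use only this daily structure, and not the intraday equations of that paper. The following construction realizes it for general fluctuations.

**Proposition 1.** Let $Q$ be a continuous nonnegative process on $[0,1]$ with $Q_0=Q_1=0$. For any $(\omega^\circ,\gamma,\beta^g,\ell_1)$, there is a continuous, strictly positive, adapted process $\sigma_t^2$ that satisfies Definition 1 with $S\overset d=\int_0^1Q_u\,du$.

Every law on $[0,\infty)$ arises in this way, by taking $Q_u=q(u)S$ for a continuous probability density $q$ supported in $[1/3,2/3]$.

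Fix $\kappa\in(1,2)$, $T\ge2$ and $v>0$. We consider three nested classes of innovation laws.

- $\mathcal A$ consists of the laws on $[0,\infty)$ with $K_P(\kappa)\le T$ and $\operatorname{var}(S)\ge v$.
- $\mathcal G_0$ consists of the generalized gamma convolutions without drift in $\mathcal A$. That is, for some measure $U$ on $(\kappa,\infty)$, called the Thorin measure,
$$
K_P(s)=-\int\log(1-s/z)\,U(dz). \tag{2.3}
$$
- For $0<d\le1$, $\mathcal G_d$ consists of the laws in $\mathcal G_0$ for which $U$ is purely atomic and every atom has mass at least $d$.

An atom of $U$ at $z$ contributes an independent gamma variable with rate $z$ and shape $U\{z\}$. A law in $\mathcal G_d$ may have infinitely many such components.

These classes contain the natural multifactor extensions of (2.2). Let

$$
Q_u=\sum_{j=1}^pw_j(u)R_j(u), \tag{2.4}
$$

where the $R_j$ are independent squared Bessel processes started at zero with dimensions $2d_j>0$. The loadings $w_j\ge0$ are continuous and vanish at $1$. Let $\lambda_{jk}$ be the eigenvalues of the kernel $\sqrt{w_j(u)w_j(u')}\min(u,u')$. Then

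$$
\mathbb E\exp\Big(-s\int_0^1w_jR_j\,du\Big)=\prod_k(1+2s\lambda_{jk})^{-d_j},\qquad s\ge0. \tag{2.5}
$$

For dimension one, this is the Karhunen–Loève expansion. The general case follows because the log-transform is proportional to the dimension (Revuz and Yor, 1999, Chapter XI).

For $0\le d\le1$, let $\mathcal S_d$ be the set of laws in $\mathcal A$ generated by (2.4) with all $d_j\ge d$. By (2.5), $\mathcal S_d\subset\mathcal G_d$. The innovation (2.2) has $p=1$ and $d_1=1/2$.

## 3 Estimation procedure

### 3.1 A model setup

We observe positive realized volatilities $RV_1,\dots,RV_n$, each based on about $m$ prices. Fix $\eta\in(0,1/2)$.

**Assumption 1.**

(a) $|\omega^\circ|,|\ell_1|\le1/\eta$, $\ |\gamma|,|\gamma+\beta^g|\le1-\eta$, and $|\beta^g|\ge\eta$.

(b) $\sup_i\mathbb E(\log RV_i-\log IV_i)^2\le\eta^{-1}m^{-1/2}$.

**Remark 1.** Part (a) gives stability and identification. Part (b) follows, for small $\eta$, from Assumption 1(b) of Kim (2021). Jumps and microstructure noise enter only through this condition. We allow $m=\infty$, which means $RV_i=IV_i$.

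Put $\delta=n^{-1/2}+m^{-1/4}$. Except in Proposition 2 and its proof, the positive constants $c$ and $C$ depend only on $(\kappa,T,v,\eta)$, and $O_p$ bounds are uniform over the model and over $d$.

### 3.2 GARCH parameters estimation

We first estimate the slopes from autocovariances, following the idea of Kristensen and Linton (2006). Let $y_i=\log RV_i$, with sample mean $\bar y$ and sample autocovariances $\hat c_0,\hat c_1,\hat c_2$. Solve

$$
\hat\varphi=\frac{\hat c_2}{\hat c_1},\qquad 
\frac{\hat\gamma}{1+\hat\gamma^2}=\frac{\hat\varphi\hat c_0-\hat c_1}{(1+\hat\varphi^2)\hat c_0-2\hat\varphi\hat c_1},\qquad|\hat\gamma|<1. \tag{3.1}
$$

Truncate both solutions to $[-1+\eta,1-\eta]$, and set both to zero if there is no solution. Let $\hat\beta^g=\hat\varphi-\hat\gamma$, and compute residuals by

$$
\hat g_1=0,\qquad \hat g_{i+1}=\hat\gamma\hat g_i+\hat\beta^g(y_i-\bar y),\qquad \hat D_i=y_i-\bar y-\hat g_i .
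$$

Next, we fit the innovation law within a class $\mathcal C$, which is $\mathcal A$ or one of the $\mathcal G_d$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R,e^{\kappa x}dx)$, and define

$$
\Pi_P(x)=\mathbb E(S-\mathbb ES-x)_+,\qquad 
\hat\Pi(x)=\frac1n\sum_{i=1}^n(\hat D_i\wedge L-x)_+,\qquad L=\frac2\kappa\log\frac1\delta .
$$

Choose $\hat P\in\mathcal C$ that minimizes $\|\hat\Pi-\Pi_P\|$ to within $\delta$. The choice can be made measurably from a countable dense subset. With $\bar K_P(s)=K_P(s)-s\,\mathbb ES$, set

$$
\hat\omega^g=(1-\hat\varphi)\bar y+(1-\hat\gamma)\bar K_{\hat P}(1),\qquad 
\hat H_{n+1}=\bar y+\hat g_{n+1}+\bar K_{\hat P}(1).
$$

**Theorem 1.** Suppose that Definition 1 and Assumption 1 hold with $P\in\mathcal C$. Then $|\hat\gamma-\gamma|+|\hat\beta^g-\beta^g|=O_p(\delta)$, and

$$
|\hat\omega^g-\omega^g|+|\hat H_{n+1}-H_{n+1}|=
\begin{cases}
O_p(\delta^{2r}),&\mathcal C=\mathcal A,\\
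O_p(\delta^{2a}),&\mathcal C=\mathcal G_0,\\
O_p(e^{C/d}\delta),&\mathcal C=\mathcal G_d,\ 0<d\le1 .
\end{cases}
$$

**Remark 2.** For $\mathcal G_{1/2}$, we recover the rate $n^{-1/2}+m^{-1/4}$ of Kim (2021) for every $\kappa>1$. The number of factors and their loadings need not be known. The procedure does use $\kappa,T,v,\eta$ and $d$, and we make no claim about its computational cost.

## 4 Minimax lower bounds

For the lower bounds, the estimator may use the entire path $(X_t)_{t\le n}$ without noise. Let $\mathcal R_n(\mathcal C)$ be the infimum of all $\varepsilon$ for which some such estimator satisfies

$$
\sup\ \mathbb P\big(\|\hat\theta^g-\theta^g\|_{\max}>\varepsilon\big)\le\frac14 .
$$

The supremum is over all processes that satisfy Definition 1 and Assumption 1(a) with $P\in\mathcal C$.

**Theorem 2.** There is $v_0=v_0(\kappa)>0$ such that, for $v\le v_0$ and $n\ge C$,

(a) $\mathcal R_n(\mathcal A)\ge c\,n^{-r}$;

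(b) $\mathcal R_n(\mathcal G_0)\ge c\,n^{-a}/\log n$;

(c) $\mathcal R_n(\mathcal G_d)\ge c\,e^{c/d}n^{-1/2}$ for $2/\log n\le d\le1$.

The same bounds hold for estimating $H_{n+1}$. If estimators may use only $IV_1,\dots,IV_n$, then (b) and (c) also hold for the Bessel classes $\mathcal S_0$ and $\mathcal S_d$.

The path determines each $IV_i$, so Theorems 1 and 2 give the table in Section 1. Realized volatilities attain the same upper bounds when $m\ge n^2$. This includes the regime $nm^{-1/2}\to0$ of the central limit theorem in Kim (2021).

**Remark 3.** The classes $\mathcal G_d$ increase as $d$ decreases. Hence the two theorems give a sharp threshold: for $v\le v_0$ and $0<d_n\le1$,

$$
\mathcal R_n(\mathcal G_{d_n})=n^{-1/2+o(1)}\quad\text{if and only if}\quad d_n\log n\to\infty .
$$

**Remark 4.** The laws used to prove (a) are infinitely divisible, so infinite divisibility alone gives no improvement. The bounds for continuous observation use fluctuations $q(u)S$. We make no claim about intraday information in the subclass (2.4), nor a lower bound for the finite-dimensional model (2.2).

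## 5 The original simulation design

Let $\lambda_1$ be the largest eigenvalue associated with the loading $(1-u)e^{\beta(1-u)}$, and put $\kappa_*=1/(2\nu\lambda_1)$. By (2.5), the innovation (2.2) has $\mathbb Ee^{pS}<\infty$ exactly when $p<\kappa_*$.

The QMLE $\tilde\theta$ of Kim (2021) minimizes $\sum_i\{\tilde H_i+RV_ie^{-\tilde H_i}\}$. Here $\tilde H_i$ follows (2.1) at the candidate parameter, with $RV$ in place of $IV$ and $\tilde H_1=\log RV_1$.

**Proposition 2.** Consider Definition 1 with the innovation (2.2).

(a) At the values $(\beta,\nu)=(1/2,2)$ simulated by Kim (2021), we have $1.5<\kappa_*<1.6$.

(b) Suppose that $1<\kappa_*<2$, that Assumption 1(a) holds, that $RV_i=IV_i$, and that $\theta^g$ is interior to the parameter space. Then $n^p\|\tilde\theta-\theta^g\|_{\max}\to\infty$ in probability for every $p>1-1/\kappa_*$.

Thus that design lies outside the assumptions of Theorem 2 of Kim (2021), and the factor $\mathbb E(1-M_i)^2$ in the asymptotic variance is infinite. There, $n^{3/8}$ times the QMLE error diverges. In contrast, Theorem 1 applies with $\kappa=3/2$, $d=1/2$ and suitable $T,v,\eta$, and it gives the root-$n$ rate when $m\ge n^2$.

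## 6 Conclusions

With heavy-tailed innovations, the difficulty of the daily ERGI model lies in its intercept. Squared Bessel fluctuations make this intercept easier to estimate than a general heavy-tailed mean. The gain is an arcsine transform of the classical exponent when the factor dimensions are unrestricted. The root-$n$ rate returns when the dimensions are bounded below. We have not determined the exact logarithmic factor for $\mathcal G_0$, nor whether one can adapt to $\kappa$ without loss.

## 7 Proofs

For $P\in\mathcal A$, Jensen's inequality gives

$$
0\le\mathbb ES\le K_P(1)\le T/\kappa,\qquad \mathbb Ee^{\kappa(S-\mathbb ES)}\le e^T. \tag{7.1}
$$

For $P\in\mathcal G_0$, we also have $\mathbb ES=\int z^{-1}U(dz)$ and $\operatorname{var}(S)=\int z^{-2}U(dz)$.

### 7.1 Proof of Proposition 1

For $\rho>0$, let

$$
p_\rho(u)=\rho(1-u)^{2\rho+1}+u^3+6\Big(\frac34-\frac{\rho}{2\rho+2}\Big)u(1-u).
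$$

This is a positive probability density on $[0,1]$ with $p_\rho(0)=\rho$ and $p_\rho(1)=1$. Take independent copies $Q^{(i)}$ of $Q$, independent of $B$, and run $Q^{(i)}$ on day $i$. Start from $\sigma_0^2=1$. With $\rho_i=\sigma_{i-1}^2e^{-\ell_i}$, define

$$
\sigma^2_{i-1+u}=\frac d{du}\Big\{\exp\Big(\ell_i+\int_0^uQ^{(i)}_t\,dt\Big)\int_0^up_{\rho_i}(t)\,dt\Big\},\qquad0\le u\le1 .
$$

The right side is positive, continuous and adapted, and it equals $\sigma_{i-1}^2$ at $u=0$. Its integral over the day is $\exp(\ell_i+\int_0^1Q^{(i)}_t\,dt)$. ∎

### 7.2 Proof of Theorem 1

**Lemma 1.** Let $P_1,P_2\in\mathcal C$ and $\Delta=\|\Pi_{P_1}-\Pi_{P_2}\|$. Then $|\bar K_{P_1}(1)-\bar K_{P_2}(1)|$ is at most

(a) $C\Delta^{2r}$ if $\mathcal C=\mathcal A$;

(b) $C\Delta^{2a}$ if $\mathcal C=\mathcal G_0$;

(c) $Ce^{C/d}\Delta$ if $\mathcal C=\mathcal G_d$ with $0<d\le1$.

**Proof of Lemma 1.** Write $K_j=K_{P_j}$, $\bar K_j=\bar K_{P_j}$ and $\Pi=\Pi_{P_1}-\Pi_{P_2}$. Let $\Phi_j=e^{\bar K_j}$ be the moment generating functions of the centered laws. We may assume $\Delta>0$, since $\Pi_P$ determines the centered law.

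By (7.1), $|\Pi(x)|\le Ce^{-\kappa x}$. Also, $\Pi(x)=0$ for $x\le-T/\kappa$, because both $\Pi_{P_j}(x)$ equal $-x$ there. For $\operatorname{Re}s>0$, we have $\int e^{sx}(u-x)_+dx=e^{su}/s^2$. Fubini's theorem and analytic continuation therefore give

$$
\Phi_1(s)-\Phi_2(s)=s^2\int e^{sx}\Pi(x)\,dx,\qquad\operatorname{Re}s<\kappa. \tag{7.2}
$$

Since $\Phi_j(1)\ge1$, we have $|\bar K_1(1)-\bar K_2(1)|\le|\Phi_1(1)-\Phi_2(1)|$.

*Part (a).* Split the integral in (7.2) at $x_0$. The Cauchy–Schwarz inequality gives

$$
|\Phi_1(1)-\Phi_2(1)|\le C\Delta e^{(1-\kappa/2)x_0}+Ce^{-(\kappa-1)x_0}.
$$

Choose $x_0$ so that $e^{-\kappa x_0/2}=\Delta$.

*Part (b).* Formula (2.3) continues $K_j$ analytically to $\mathbb C\setminus[\kappa,\infty)$. On $\{\operatorname{Re}s>0\}\setminus[\kappa,\infty)$, define

$$
\mathcal B_j(s)=\exp\{K_j(-s)-K_j(s)\}.
$$

Since $|z-s|\le|z+s|$, we have

$$
|\mathcal B_j(s)|=\exp\int\log\Big|\frac{z-s}{z+s}\Big|\,U_j(dz)\le1 .
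$$

Moreover, $\mathcal B_j(s)\Phi_j(s)=\mathbb E_je^{-s(S+\mathbb E_jS)}$ has modulus at most one. Jensen's inequality and (7.1) give $\mathcal B_j(1)\ge e^{-2T/\kappa}$. It follows that

$$
F(s)=s^{-2}\,\mathcal B_1(s)\mathcal B_2(s)\{\Phi_1(s)-\Phi_2(s)\}
$$

is bounded by $8/\kappa^2$ on $\{\operatorname{Re}s\ge\kappa/2\}\setminus[\kappa,\infty)$. By (7.2) and Plancherel's identity,

$$
\int|F(\kappa/2+iy)|^2dy\le2\pi\Delta^2 .
$$

The map $s(\zeta)=\frac\kappa2(1+\cos\zeta)$ sends the strip $0<\operatorname{Re}\zeta\le\pi/2$ into this region. It satisfies $s(\pi/2+it)=\frac\kappa2(1-i\sinh t)$. Since $\cos\pi a=1-2r=2/\kappa-1$, it also satisfies $s(\pi a)=1$. Thus $f=F\circ s$ is bounded and analytic on the strip, and $\int|f(\pi/2+it)|^2dt\le C\Delta^2$.

For a bounded analytic function, $\log|f|$ is at most the Poisson integral of its boundary values (Garnett, 2007, Chapter II). Seen from $\pi a$, the right edge of the strip has harmonic measure $2a$, with the bounded density

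$$
\varpi(t)=\frac{\sin2\pi a}{\pi(\cosh2t+\cos2\pi a)} .
$$

By Jensen's inequality,

$$
\log|F(1)|\le(1-2a)\log\frac8{\kappa^2}+a\log\Big(\frac1{2a}\int|f(\pi/2+it)|^2\varpi(t)\,dt\Big).
$$

Hence $|F(1)|\le C\Delta^{2a}$, and we divide by $\mathcal B_1(1)\mathcal B_2(1)$.

*Part (c).* Let $\mathcal Z$ be the set of atoms of $U_1+U_2$. By (7.1), $\sum_{z\in\mathcal Z}z^{-1}\le2T/(\kappa d)$. Hence the Blaschke product

$$
\mathcal B(s)=\prod_{z\in\mathcal Z}\frac{z-s}{z+s}
$$

converges for $\operatorname{Re}s\ge0$ and has modulus one on the imaginary axis. For $0<x\le1$, we have

$$
\log\frac{z+x}{z-x}\le\frac2{z-1}\le\frac Cz,
$$

so $\mathcal B(x)\ge e^{-C/d}$.

Put $f=\bar K_1'-\bar K_2'$, where

$$
\bar K_j'(s)=\sum_zU_j\{z\}\frac{s}{z(z-s)} .
$$

The zeros of $\mathcal B$ cancel the poles of $f$. For $\operatorname{Re}s\ge0$,

$$
|\mathcal B(s)f(s)|\le\sum_z(U_1+U_2)\{z\}\frac{|s|}{z|z+s|}\le\frac{2T}\kappa .
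$$

On the imaginary axis, $|\bar K_2'|\le T/\kappa$ and

$$
f=\frac{(\Phi_1-\Phi_2)'-\bar K_2'\,(\Phi_1-\Phi_2)}{\Phi_1}.
$$

Because $\Pi$ vanishes below $-T/\kappa$, we have $\int(1+|x|)|\Pi(x)|\,dx\le C\Delta$. Thus (7.2) and its derivative yield

$$
\log|f(iy)|\le\log(C\Delta)+\log(1+y^2)+\int\log|1+iy/z|\,U_1(dz).
$$

Integrate this inequality against the Poisson kernel $x/\{\pi(x^2+y^2)\}$. The Poisson integral of $\log|1+iy/z|$ is $\log(1+x/z)$. Since $\mathcal Bf$ is bounded and analytic, for $0<x\le1$ we get

$$
\log|\mathcal B(x)f(x)|\le\log(C\Delta)+2\log2+T/\kappa .
$$

Therefore $|f(x)|\le Ce^{C/d}\Delta$. Integrating over $(0,1)$ and using $\bar K_j(0)=0$ finishes the proof. ∎

**Proof of Theorem 1.** Write $x_i=\log IV_i$, $e_i=y_i-x_i$, $D_i=S_i-\mathbb ES$ and $\varphi=\gamma+\beta^g$. Set

$$
\mu^g=\frac{\omega^\circ+(1-\gamma)\mathbb ES}{1-\varphi},\qquad g_i=\ell_i+\mathbb ES-\mu^g .
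$$

Then $|\mu^g|+|g_1|\le C$ and

$$
x_i-\mu^g=g_i+D_i,\qquad g_{i+1}=\gamma g_i+\beta^g(x_i-\mu^g)=\varphi g_i+\beta^gD_i. \tag{7.3}
$$

The targets become

$$
\omega^g=(1-\varphi)\mu^g+(1-\gamma)\bar K_P(1),\qquad H_{n+1}=\mu^g+g_{n+1}+\bar K_P(1). \tag{7.4}
$$

We first consider the slopes. Up to a term that decays geometrically in $L^2$, $x_i-\mu^g$ is the stationary process $D_i+\beta^g\sum_{k\ge1}\varphi^{k-1}D_{i-k}$. Its autocovariances satisfy

$$
c_1=\operatorname{var}(S)\frac{\beta^g(1-\gamma\varphi)}{1-\varphi^2},\qquad c_2=\varphi c_1,
$$

$$
\varphi c_0-c_1=\gamma\operatorname{var}(S),\qquad(1+\varphi^2)c_0-2\varphi c_1=(1+\gamma^2)\operatorname{var}(S).
$$

Thus (3.1) holds for the population quantities. Both denominators on its right sides are bounded away from zero, and $|\gamma|\le1-\eta$. The solution is therefore Lipschitz near the compact set of possible $(c_0,c_1,c_2)$.

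The stationary process has geometrically decaying coefficients and i.i.d. innovations with bounded fourth moment. Its sample mean and its sample autocovariances at lags $0,1,2$ thus have errors $O_p(n^{-1/2})$. By the Cauchy–Schwarz inequality, the initial term and the $e_i$ change them by $O_p(n^{-1}+m^{-1/4})$. Hence

$$
|\bar y-\mu^g|+|\hat\gamma-\gamma|+|\hat\beta^g-\beta^g|=O_p(\delta). \tag{7.5}
$$

We next consider the residuals. Subtracting (7.3) from the recursion for $\hat g_i$ gives

$$
|\hat g_{i+1}-g_{i+1}|\le(1-\eta)|\hat g_i-g_i|+2|e_i|+O_p(\delta)\,(1+|g_i|+|x_i-\mu^g|),
$$

where the $O_p(\delta)$ factor does not depend on $i$. The variables $g_i$ and $x_i$ have bounded second moments. Iterating, and writing $u_i=\hat D_i-D_i$, we obtain

$$
\hat g_{n+1}-g_{n+1}=O_p(\delta),\qquad\frac1n\sum_{i=1}^nu_i^2=O_p(\delta^2). \tag{7.6}
$$

Finally, let $\psi(u)$ be the function $x\mapsto(u-x)_+$. Direct integration gives

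$$
\|\psi(u)\|^2=2\kappa^{-3}e^{\kappa u},\qquad\|\psi(u)-\psi(u')\|\le|u-u'|\,e^{\kappa\max(u,u')/2}.
$$

Independence and (7.1) imply

$$
\mathbb E\Big\|\frac1n\sum_i\psi(D_i)-\Pi_P\Big\|^2\le\frac Cn,\qquad 
\mathbb E\|\psi(D_i)-\psi(D_i\wedge L)\|\le Ce^{-\kappa L/2}=C\delta .
$$

Treating $|u_i|\le1$ and $|u_i|>1$ separately, we also have

$$
\|\psi(\hat D_i\wedge L)-\psi(D_i\wedge L)\|\le C|u_i|e^{\kappa D_i/2}+C\delta^{-1}u_i^2 .
$$

The average of the right side is $O_p(\delta)$, by (7.1), (7.6) and the Cauchy–Schwarz inequality. Hence $\|\hat\Pi-\Pi_P\|=O_p(\delta)$, and

$$
\|\Pi_{\hat P}-\Pi_P\|\le2\|\hat\Pi-\Pi_P\|+\delta=O_p(\delta).
$$

The theorem now follows from Lemma 1 and (7.4)–(7.6). ∎

### 7.3 Proof of Theorem 2

Write $\mathrm{TV}$ for the total variation distance.

**Lemma 2.** Let $P_1,P_2\in\mathcal C$.

(a) If $\mathrm{TV}(P_1^{\otimes n},P_2^{\otimes n})<1/2$, then $\mathcal R_n(\mathcal C)\ge\frac12|K_{P_1}(1)-K_{P_2}(1)|$. The same bound holds for estimating $H_{n+1}$.

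(b) If $P_1,P_2\in\mathcal G_0$ and $k_j(x)=\int e^{-zx}U_j(dz)$, then

$$
\mathrm{TV}(P_1^{\otimes n},P_2^{\otimes n})^2\le nh^2,\qquad h^2=\int_0^\infty\big(\sqrt{k_1}-\sqrt{k_2}\big)^2\,\frac{dx}x .
$$

**Proof of Lemma 2.** For (a), take $(\omega^\circ,\gamma,\beta^g,\ell_1)=(0,0,1/2,0)$, with no drift or jumps, and use Proposition 1 with $Q_u=q(u)S$. The price path is the same function of $(S_1,\dots,S_n,B)$ under both laws. The two path laws are therefore at distance less than $1/2$.

Here $\omega^g=K_P(1)$. An estimator whose error is below half the separation, with probability at least $3/4$ under both laws, would force the distance to be at least $1/2$. The same argument applies to $H_{n+1}=\frac12\log IV_n+K_P(1)$.

For (b), Frullani's integral gives $K_{P_j}(s)=\int_0^\infty(e^{sx}-1)k_j(x)\,dx/x$. Thus $S$ is the sum of the points of a Poisson process with intensity $k_j(x)\,dx/x$. Restrict the two processes to $x>\varepsilon$. Their intensities are then finite, and a direct calculation shows that $n$ copies have Hellinger affinity at least $e^{-nh^2/2}$. Their squared total variation distance is thus at most $1-e^{-nh^2}\le nh^2$. Take the sums of the points and let $\varepsilon\to0$. The bound persists because total variation is lower semicontinuous under weak convergence. ∎

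**Proof of Theorem 2.** Every law below has $K_P(\kappa)\le2\le T$. Every law also has variance bounded below by a positive constant that depends only on $\kappa$. We take $v_0$ to be half the smallest of these constants.

*Part (a).* Let $P_1$ be exponential with rate $2\kappa$. Let $P_2$ be the law of $S+\kappa^{-1}(\log n)N$, where $S\sim P_1$ and $N$ is an independent Poisson variable with mean $1/(4n)$. Then $K_{P_2}(\kappa)\le\log2+1/4$, and the product laws are at distance at most $1/4$. Moreover,

$$
K_{P_2}(1)-K_{P_1}(1)=\frac{n^{1/\kappa}-1}{4n}\ge cn^{-r}.
$$

*Part (b).* For $\tau\ge1$, let $U_\pm$ be the image of the nonnegative measure

$$
\frac1{2\pi}\{\cosh(t/2)\pm\cos\tau t\}\,dt,\qquad t>0,
$$

under the map $t\mapsto z=\kappa\cosh^2(t/2)$. Substituting $w=\sinh(t/2)$ gives

$$
K_\pm(\kappa)\le\frac1\pi\int_0^\infty\cosh(t/2)\log\coth^2(t/2)\,dt=\frac2\pi\int_0^\infty\log(1+w^{-2})\,dw=2 .
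$$

Both variances are at least

$$
\frac1{2\pi\kappa^2}\int_0^\infty\frac{\cosh(t/2)-1}{\cosh^4(t/2)}\,dt>0 .
$$

We first bound $h$. Let $\mathsf K_\mu(y)=\int_0^\infty e^{-y\cosh t}\cosh(\mu t)\,dt$ be the modified Bessel function. With $y=\kappa x/2$,

$$
k_\pm(x)=\frac{e^{-y}}{2\pi}\{\mathsf K_{1/2}(y)\pm\mathsf K_{i\tau}(y)\},\qquad\mathsf K_{1/2}(y)=\sqrt{\frac\pi{2y}}\,e^{-y}.
$$

Formula 6.576.4 of Gradshteyn and Ryzhik (2007) gives

$$
\int_0^\infty\mathsf K_{i\tau}(y)^2\,y^{-1/2}dy=\frac{\Gamma(1/4)^2}{2^{5/2}\sqrt\pi}\,|\Gamma(1/4+i\tau)|^2 .
$$

By Stirling's formula, it follows that

$$
h^2\le\int_0^\infty\frac{(k_+-k_-)^2}{k_++k_-}\frac{dx}x=C\int_0^\infty\mathsf K_{i\tau}(y)^2\,y^{-1/2}dy\le Ce^{-\pi\tau}. \tag{7.7}
$$

We now compute the separation. With $\theta_1=\pi(1-a)$, we have $\cos\theta_1=1-2/\kappa$, and so

$$
-\log\Big(1-\frac1z\Big)=\log\frac{\cosh t+1}{\cosh t+\cos\theta_1}=\int_0^{\theta_1}\frac{\sin\theta}{\cosh t+\cos\theta}\,d\theta .
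$$

Formula 3.983.1 of the same tables states that

$$
\int_0^\infty\frac{\cos\tau t}{\cosh t+\cos\theta}\,dt=\frac{\pi\sinh\tau\theta}{\sin\theta\,\sinh\pi\tau},\qquad0<\theta<\pi .
$$

Fubini's theorem therefore yields

$$
K_+(1)-K_-(1)=\frac{\cosh\{\pi(1-a)\tau\}-1}{\tau\sinh\pi\tau}\ge\frac c\tau\,e^{-\pi a\tau}. \tag{7.8}
$$

Choose $e^{\pi\tau}=C'n$, with $C'$ large enough that (7.7) gives $nh^2\le1/8$. Then (7.8) is at least $cn^{-a}/\log n$, and Lemma 2 applies.

*Part (c).* Put $b=1/(d\sqrt\kappa)$. For $\alpha\in[\pi/3,\pi/2]$, let $U_\alpha$ have mass $d$ at each of the points

$$
z_j=\kappa+(2\pi j+\alpha)^2/b^2,\qquad j\in\mathbb Z .
$$

The product formula $\cosh w-\cos\alpha=(1-\cos\alpha)\prod_j\{1+w^2/(2\pi j+\alpha)^2\}$ gives

$$
K_\alpha(s)=d\log\frac{\cosh(b\sqrt\kappa)-\cos\alpha}{\cosh(b\sqrt{\kappa-s})-\cos\alpha}.
$$

In particular, $K_\alpha(\kappa)\le d(b\sqrt\kappa+\log2)\le2$. Since $3b>\pi/2$, at least $cb$ indices satisfy $|2\pi j+\alpha|\le3b$. The variance is therefore at least $cdb/(\kappa+9)^2\ge c$.

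We have $k_\alpha(x)=d\,e^{-\kappa x}\vartheta(\alpha,x/b^2)$, where, by Poisson summation,

$$
\vartheta(\alpha,t)=\sum_je^{-t(2\pi j+\alpha)^2}=\frac1{2\sqrt{\pi t}}\Big(1+2\sum_{l\ge1}e^{-l^2/(4t)}\cos l\alpha\Big).
$$

For $t\le1/8$, the second expression gives $\vartheta\ge ct^{-1/2}$ and $|\partial_\alpha\vartheta|\le Ct^{-1/2}e^{-1/(4t)}$. For $t\ge1/8$, we use the first expression, the Cauchy–Schwarz inequality and $|2\pi j+\alpha|>1$ to get

$$
\frac{(\partial_\alpha\vartheta)^2}\vartheta\le4t^2\sum_j(2\pi j+\alpha)^2e^{-t(2\pi j+\alpha)^2}\le Ce^{-t/2}.
$$

Hence $(\partial_\alpha\vartheta)^2/\vartheta\le Ct^{-1/2}e^{-1/(2t)}$ for all $t>0$, and

$$
\int_0^\infty\frac{(\partial_\alpha k_\alpha)^2}{k_\alpha}\frac{dx}x\le Cd\int_0^\infty t^{-3/2}e^{-\kappa b^2t-1/(2t)}dt=C\sqrt{2\pi}\,d\,e^{-\sqrt2/d}.
$$

Integrating $\partial_\alpha\sqrt{k_\alpha}$ shows that the laws at $\alpha$ and $\alpha'$ satisfy

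$$
h^2\le C(\alpha-\alpha')^2\,d\,e^{-\sqrt2/d}. \tag{7.9}
$$

Next, let $A_0=\cosh(b\sqrt\kappa)$ and $A_1=\cosh(b\sqrt{\kappa-1})$. The ratio $A_1/A_0$ decreases in $b$, and $b\ge\kappa^{-1/2}$, so $1-A_1/A_0\ge c$. Therefore

$$
-\partial_\alpha K_\alpha(1)=\frac{d\,(A_0-A_1)\sin\alpha}{(A_0-\cos\alpha)(A_1-\cos\alpha)}\ge\frac{cd}{A_1}\ge c\,d\,e^{-\sqrt r/d}.
$$

Choose $|\alpha-\alpha'|=c'(nd)^{-1/2}e^{1/(\sqrt2d)}$, with $c'$ small enough that (7.9) gives $nh^2\le1/8$. For $d\ge2/\log n$, this difference tends to zero uniformly in $d$, so both values fit in $[\pi/3,\pi/2]$. The separation is at least

$$
c\sqrt{d/n}\,\exp\big\{(2^{-1/2}-\sqrt r)/d\big\}.
$$

Since $r<1/2$, this is at least $ce^{c/d}n^{-1/2}$ after decreasing $c$. Lemma 2 gives (c).

*The Bessel classes.* Fix $n$, and let $P$ be one of the laws used in (b) or (c). We approximate it by laws in $\mathcal S_d$.

First, replace $U$ by a measure with finitely many atoms. In (c), keep finitely many of the atoms. In (b), discard a far tail, and move the mass in each cell of a fine grid to its right endpoint. Neither operation increases $K_P(\kappa)$.

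Next, replace an atom of mass $d_j$ at $z$ by $\int_0^1wR\,du$. Here $R$ has dimension $2d_j$, and $w$ is concentrated near $1/2$ with $2\int_0^1uw(u)\,du=1/z$. As $w$ concentrates, the integral converges to $R(1/2)/z$, which is gamma with shape $d_j$ and rate $z$. The eigenvalues in (2.5) satisfy $2\sum_k\lambda_k=1/z$, so

$$
\prod_k(1-2\kappa\lambda_k)\ge1-\kappa/z .
$$

Again, $K_P(\kappa)$ does not increase.

We obtain laws generated by (2.4) that converge weakly to $P$ and satisfy the moment bound. By uniform integrability, their variances and their values of $K(1)$ converge. In particular, they eventually lie in $\mathcal S_d$.

All of these laws, and $P$ itself, are nondegenerate and self-decomposable. They are therefore absolutely continuous and unimodal (Yamazato, 1978). Their distribution functions are convex on one side of the mode and concave on the other. Thus the densities converge almost everywhere along any subsequence whose modes converge. Scheffé's lemma gives convergence in total variation.

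The vector $(IV_1,\dots,IV_n)$ is a fixed function of $(S_1,\dots,S_n)$, and the product distances in (b) and (c) were at most $8^{-1/2}<1/2$. The argument of Lemma 2(a) thus applies to close enough approximations. ∎

### 7.4 Proof of Proposition 2

*Part (a).* Here $\kappa_*=1/(4\lambda_1)$ and $w(u)=(1-u)e^{(1-u)/2}$. The variational formula is

$$
\lambda_1=\sup_{f(0)=0}\frac{\int_0^1wf^2\,du}{\int_0^1(f')^2\,du}.
$$

Take $f(u)=1-(1-u)^2$ and use $e^{t/2}\ge1+t/2+t^2/8$. This gives

$$
\lambda_1\ge\frac34\int_0^1te^{t/2}(1-t^2)^2dt\ge\frac34\Big(\frac16+\frac4{105}+\frac1{192}\Big)>0.157 .
$$

Hence $\kappa_*<1.6$.

For the other bound, let $G(t)=\int_0^tye^{y/2}dy$. Its power series has positive coefficients, and $G(1)=4-2\sqrt e<2/3+0.036$. Thus $G(t)\le t^2/2+t^3/6+0.036\,t^4$ on $[0,1]$. The Hilbert–Schmidt bound gives

$$
\lambda_1^2\le\iint w(u)w(u')\min(u,u')^2\,du\,du'=2\int_0^1(1-t)G(t)^2dt<0.0273<\frac1{36}.
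$$

Hence $\kappa_*>1.5$.

*Part (b).* We may assume $p<1$. Fix $A>0$, and let $E_n=\{\|\tilde\theta-\theta^g\|_{\max}\le An^{-p}\}$. For large $n$, the estimator is interior on $E_n$. The first-order condition for the intercept then reads

$$
\sum_{i=1}^n(1-\tilde\gamma^{\,i-1})\big(M_ie^{H_i-\tilde H_i}-1\big)=0. \tag{7.10}
$$

Since $S$ has an exponential moment, $\max_{i\le n}(|H_i|+|\log IV_i|)=O_p(\log n)$. Fix $\bar\gamma\in(|\gamma|,1)$. Subtracting the recursions for $\tilde H_i$ and $H_i$ shows that, on $E_n$ and uniformly in $i\le n$,

$$
|\tilde H_i-H_i|\le O_p(1)\,(\bar\gamma^{\,i}+n^{-p}\log n).
$$

Also, $\sum_i\bar\gamma^{\,i}M_i=O_p(1)$ and $\sum_{i\le n}M_i=O_p(n)$. Hence (7.10) implies that, on $E_n$,

$$
\sum_{i=1}^n(M_i-1)=O_p(n^{1-p}\log n). \tag{7.11}
$$

On the other hand, the Karhunen–Loève expansion gives $S\ge N^2/(2\kappa_*)$ for a standard normal $N$. So $\mathbb P(M_1>3t)\ge ct^{-\kappa_*}/\sqrt{\log t}$ for large $t$. An interval of length $2t$ cannot meet both $[0,t]$ and $(3t,\infty)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) therefore gives, for large $t$,

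$$
\mathbb P\Big(\Big|\sum_{i=1}^n(M_i-1)\Big|\le t\Big)\le C\Big\{n\Big(1-\sup_x\mathbb P(|M_1-x|\le t)\Big)\Big\}^{-1/2}\le C\Big(\frac{nt^{-\kappa_*}}{\sqrt{\log t}}\Big)^{-1/2}.
$$

Take $t=n^{p'}$ with $1-p<p'<1/\kappa_*$. The right side tends to zero, so (7.11) forces $\mathbb P(E_n)\to0$. ∎
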